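# ON THE SIZE OF THE CORE OF A WELL-POSED IMPLICIT SYSTEM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the implicit Lagrange problem
$$\min\int_0^1L(x,\dot x)\,dt,\qquad F(x,\dot x)=0,\qquad x\in\mathbb R^n,$$
where $F$ consists of $n-q$ polynomials of degree at most $d$ and has $0$ as a regular value. We assume that $F$ is well-posed in the sense of Petit, with index at most $\alpha$. The reduction procedure then leads to explicit control problems on a manifold called the core. We determine how large the core can be, for fixed $d\ge2$, for $\alpha\ge 2$, and up to a factor $e^{O(n)}$. If $(q+\alpha)\log\alpha\le n$, the largest number of its connected components is $(\alpha\log\alpha)^n$. If $\alpha\le c\le (n-q)/2$, the largest degree of a set of consistent points of codimension $c$ is $(\alpha\log\alpha)^c$. Quadratic equations attain both orders. It follows that a global reformulation of bounded degree and bounded index may need at least a constant times $n\log n$ unknowns.

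## 1. INTRODUCTION

Let $0\le q<n$ and let $F:T\mathbb R^n\to\mathbb R^{n-q}$. The implicit differential equation
$$F(x,\dot x)=0\tag{1.1}$$
describes a system with $n$ unknowns and $q$ controls. Put $M_0=F^{-1}(0)$ and $\pi(x,p)=x$. A trajectory stays in $\pi(M_0)$, so its velocity is tangent to this set. This gives a smaller manifold $M_1$, and repetition gives a chain $M_0\supset M_1\supset\cdots$, whose intersection $C(M)$ is the core.

For $q=0$ this procedure was studied by Rabier and Rheinboldt [13]. Petit [12] extended it to control systems. For a well-posed equation he proved that the index is at most $n-q$, and that the core is locally the image of a controlled vector field. The Lagrange problem thus becomes, locally, an explicit problem with at most $n$ states.

One would like to improve this to a global reduction whose size is comparable to that of $F$. Each connected component of the core carries its own explicit problems, so we ask how many components there can be when $F$ is polynomial of degree $d$. We also ask for the degree of the set $\pi(C(M))$ of consistent points.

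Milnor's bound [11] gives at most $(2d)^{2n}$ components for $M_0$. For the core of an equation of index $\alpha$, the usual method is to differentiate (1.1) $\alpha$ times and to apply the inequality of Milnor or of Bézout. The resulting bounds have the form $d^{O(\alpha n)}$; see [4] for the role of the degree in index reduction. The differential Bézout theorems of Hrushovski and Pillay [9] and of Binyamini [1] need no regularity, but they do not take the index into account. For recent bounds on the related input-output equations, see [10].

For an explicit vector field $f$ and an output $h$, the degree of the Lie derivative $f^kh$ grows linearly in $k$. The sets $h=fh=\dots=f^\alpha h=0$ therefore have at most $(C_d\,\alpha)^n$ components, and one might expect the same order for (1.1).

In the ranges stated below, the correct factor is $\alpha\log\alpha$. We replace the exponential dependence on the index by this quantity, and we construct quadratic equations which show that the logarithm is necessary. We know of no earlier upper or lower bound of this order.

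## 2. DEFINITIONS AND MAIN RESULTS

Submanifolds are embedded, and their components may have different dimensions. We write $H_m=1+\frac12+\dots+\frac1m$.

**Definition 2.1.** Equation (1.1) is *well-posed* if $0$ is a regular value of $F$ and there are closed submanifolds $F^{-1}(0)=M_0\supset M_1\supset\cdots$, with non-empty intersection $C(M)$, such that for every $j$ and every $\zeta\in M_j$:

(a) $\pi|_{M_j}$ has constant rank near $\zeta$, so that a small neighborhood $V$ of $\zeta$ in $M_j$ projects onto a submanifold $W$, and $M_{j+1}\cap V=V\cap TW$;

(b) if $\zeta\in M_{j+1}$, then $T_\zeta M_{j+1}=T_\zeta M_j\cap T_\zeta TW$, and this space has dimension $\dim W+q$.

This is [12, Definition 2.1], written out by means of [12, 3.15, 3.17, 3.18], with the usual assumption that $0$ is a regular value. We use the following facts from [12, 3.7, 3.25, 3.26].

- Every component of every $M_j$ has dimension at least $2q$.
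- The index is at most $\alpha$ when every component of the core is a component of $M_\alpha$.
- The index is always at most $n-q$.

**Definition 2.2.** We denote by $C_c$ the union of the components of the core of dimension $n+q-c$. Their local projections have codimension $c$ in $\mathbb R^n$. The *degree* of a real set is the sum of the degrees of the irreducible components of its complex Zariski closure.

The following results are proved in subsection 5.1.

**Theorem 2.3. (Lower bounds)** *There is an absolute constant $\kappa>0$ such that the following holds for $0\le q<n$ and $\alpha\ge2$.*

*(a) If $(q+\alpha)\log\alpha\le n$, there is a well-posed equation (1.1), of degree at most $2$ and index at most $\alpha$, for which $\pi(C(M))$, and hence $C(M)$, has at least*
$$(\kappa\,\alpha\log\alpha)^n$$
*connected components.*

*(b) If $\alpha\le c\le(n-q)/2$, there is a well-posed equation (1.1), of degree at most $2$ and index at most $\alpha$, for which $C(M)=C_c$ and*
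$$\deg\pi(C_c)\ge(\kappa\,\alpha\log\alpha)^c.$$

**Theorem 2.4. (Upper bounds)** *Let (1.1) be well-posed, polynomial of degree at most $d$ and of index at most $\alpha$, where $d\ge2$ and $\alpha\ge1$. Then the core has at most*
$$(15d)^{n-q}\,\bigl(2d(\alpha+1)H_\alpha\bigr)^{n+q}$$
*connected components, and for every $c$*
$$\deg\pi(C_c)\le\deg C_c\le(3d)^{n-q}\,(3d\,\alpha H_\alpha)^c .$$

When $\alpha\ge 2$ and $q\log\alpha\le n$, the first bound is at most $(C_d\,\alpha\log\alpha)^n$. For fixed $d$, the two theorems therefore agree up to a factor $e^{O(n)}$ throughout the ranges of Theorem 2.3.

**Corollary 2.5.** *Fix $d\ge2$ and $q$, and let $n\to\infty$.*

*(a) Among well-posed equations of degree at most $d$ and of any index, the largest number of components of the core is $n^{(1+o(1))n}$.*

*(b) There are well-posed quadratic equations $F$ in $n$ unknowns with the following property. Let $F'$ be well-posed, of degree at most $d$ and index at most $\beta\ge1$, in $n'$ unknowns and with any number of controls. If the consistent points of $F$ form a continuous image of the core of $F'$, then*
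$$n'\ge(1-o(1))\,\frac{n\log n}{2\log(15d\beta^2)}.$$

Thus the local reduction of [12] has no global polynomial counterpart with bounded degree and $O(n)$ unknowns.

**Example 2.6. Power sums.** Let $m\ge2$ and
$$\Phi(\lambda)=\prod_{i=1}^{\lfloor m/2\rfloor}(\lambda-i)^2=\sum_{i=0}^m\varphi_i\lambda^i.\tag{2.1}$$
Consider, in $r+m+2$ unknowns, the equations
$$\dot w_l=w_l^2\quad(l\le r),\qquad z_1=\sum_l w_l,\qquad \dot z_i=iz_{i+1}\quad(i<m),$$
$$v^2=\sigma-r\varphi_0-\sum_{i\ge1}\varphi_iz_i,\qquad v\bar v=1 .$$
The reduction produces the constraints $z_i=\sum_lw_l^i$ one after another, and the index is $m$. The consistent points form a double cover of the set $\sum_l\Phi(w_l)<\sigma$. For small $\sigma>0$ this set has at least $\lfloor m/2\rfloor^r$ components. This explains the factor $\alpha$. The factor $\log\alpha$ requires the construction of section 4.

**Remark 2.7.** We do not determine the best constants or the dependence on $d$. We make no claim of sharpness up to $e^{O(n)}$ outside the ranges of Theorem 2.3.

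## 3. GEOMETRY OF THE DIFFERENTIATED EQUATIONS

The system formed by $F$ and its total derivatives is the derivative array of [2]; see [6] for its relations with the reduction procedure. We count its solutions with weights. Weighting a derivative by its order goes back at least to Green and Griffiths [7], and harmonic sums occur for this reason in their work and in [5]. Here we also give $x$ and $\dot x$ a small positive weight, which we optimize.

Throughout this section $F$ is well-posed of degree at most $d$, and $m\ge1$ is fixed.

### 3.1. Lifting of the reduced manifolds

For $\zeta\in M_m$ and $0\le j<m$, put
$$N_j(\zeta)=\{v:(0,v)\in T_\zeta M_j\},\qquad c_j=\dim_\zeta M_j-\dim_\zeta M_{j+1}.$$
Definition 2.1(b) gives $\dim N_j(\zeta)=q+c_j$. The spaces $N_j(\zeta)$ decrease with $j$, so $c_0\ge c_1\ge\dots\ge0$.

We call $(c_0,\dots,c_{m-1})$ the *type* of $\zeta$. It is constant on each component of $M_m$. With $c=\sum c_j$ we have $\dim_\zeta M_m=n+q-c$, and hence $c\le n-q$. A type is a partition of $c$. There are thus at most $2^c$ types with a given $c$, and at most $2^{n-q}$ types in all.

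Let $p_k$ be a variable standing for $x^{(k+1)}$. The $k$-th total derivative $F^{(k)}$ is a polynomial in $(x,p,p_1,\dots,p_k)$.

**Lemma 3.1.** *Let $\zeta\in M_m$. For $1\le k\le m$ let $E_k$ be a complement of $N_{m-k}(\zeta)$ in $\mathbb R^n$. Let $G$ be the restriction of $(F,F^{(1)},\dots,F^{(m)})$ to*
$$T\mathbb R^n\times E_1\times\dots\times E_m .$$
*Over some neighborhood $\mathcal U$ of $\zeta$, the zero set of $G$ is the graph of a smooth map on $M_m\cap\mathcal U$, and $DG$ is onto along this graph.*

*Proof.* By Definition 2.1(a), $M_j$ has local equations $g_j(x)=0$, $h_j(x,p)=0$. Here $g_j$ defines $W$, and both $Dg_j$ and $D_ph_j$ are onto. In particular $\ker D_ph_j(\zeta)=N_j(\zeta)$.

These functions generate the ideal $I_j$ of smooth functions vanishing on $M_j$ near $\zeta$. By Definition 2.1(b), the differentials of $g_j,g_j^{(1)},h_j$ cut out the tangent space of $M_{j+1}$. So these functions generate $I_{j+1}$.

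Let $I_j^{(k)}$ be generated by the total derivatives of order at most $k$ of generators of $I_j$. By Leibniz's rule it does not depend on the generators. Comparing the generators above gives
$$I_j^{(k)}=I_{j+1}^{(k-1)}+(h_j^{(k)}).$$
Since $0$ is a regular value, $F$ generates $I_0$. Therefore
$$(F,\dots,F^{(m)})=I_m+\bigl(h_{m-1}^{(1)},h_{m-2}^{(2)},\dots,h_0^{(m)}\bigr).$$

Now $h_{m-k}^{(k)}$ is the sum of $D_ph_{m-k}(x,p)\,p_k$ and a function of the preceding variables. Near $\zeta$, the restriction of $D_ph_{m-k}$ to $E_k$ is an isomorphism. These equations thus determine $p_1\in E_1,\dots,p_m\in E_m$ successively. The zero set is the asserted graph, and $G$ generates its ideal.

The domain of $G$ has dimension $2n+m(n-q)-c$, so the graph has codimension $(m+1)(n-q)$. This is the number of components of $G$, and hence $DG$ is onto. □

### 3.2. The weighted count

**Proposition 3.2.** *Let $A$ be the union of the components of $M_m$ of one given type, with $\sum c_j=c$. Then $A$ has at most*
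$$(e^2d)^{n-q}\bigl(2d(m+1)H_m\bigr)^{n+q}$$
*components, and*
$$\deg A\le(ed)^{n-q}(1+dmH_m)^c.$$

*Proof.* For any finite set of points of $A$, generic subspaces $E_k$ of dimension $n-q-c_{m-k}$ satisfy the hypothesis of Lemma 3.1 at all these points.

Put $a=1/(dH_m)$. Give weight $a$ to the coordinates of $(x,p)$, and weight $a+k$ to linear coordinates on $E_k$. The weighted degree of $F$ is at most $da$, and a total derivative raises it by at most $1$. So $F^{(k)}$ has weighted degree at most $da+k$. Moreover
$$\prod_{k=0}^m\frac{da+k}{a+k}\le d\exp(daH_m)=ed.\tag{3.1}$$

*Components.* By Sard's theorem we can choose $\zeta_*$ so that $Q(\zeta)=|\zeta-\zeta_*|^2$ is a Morse function on $A$. Each component is closed, so $Q$ has a minimum on it. Take finitely many components, and choose the $E_k$ for their minimum points.

Write $Y_i$ for the variables of $G$ and $\omega_i$ for their weights. Let $\delta_l$ be the above bound for the weighted degree of the component $G_l$. By Lemma 3.1, each minimum point gives a solution of
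$$G_l(Y)=0,\qquad \frac{\partial Q}{\partial Y_i}=\sum_l\lambda_l\frac{\partial G_l}{\partial Y_i}.\tag{3.2}$$
This solution is nondegenerate, because $DG$ is onto and the critical point is nondegenerate.

Put $\Omega=2(m+1)$. Since $da\le1$, all the $\omega_i$ and $\delta_l$ are at most $m+1$. Give $\lambda_l$ the weight $\Omega-\delta_l$. The $i$-th equation of the second group in (3.2) then has weighted degree at most $\Omega-\omega_i$.

Let $\phi(t)=t/(\Omega-t)$. By the weighted Bézout inequality (Lemma 5.1), and because $\phi(a+k)\le1$, the number of chosen components is at most
$$\frac{\prod_l\phi(\delta_l)}{\prod_i\phi(\omega_i)}\le\phi(a)^{-(n+q)}\prod_{k=0}^m\left(\frac{\phi(da+k)}{\phi(a+k)}\right)^{n-q}.$$
We have $\phi(a)^{-1}\le2d(m+1)H_m$ and
$$\prod_{k=0}^m\frac{\Omega-a-k}{\Omega-da-k}\le\Bigl(1+\frac1{m+1}\Bigr)^{m+1}\le e .$$
Together with (3.1), this proves the first bound.

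*Degree.* Choose a point in each component $\Xi$ of $A$, and choose the $E_k$ for these points. Lemma 3.1 shows that $\Xi$ is a connected real-analytic manifold. Every non-empty open part of $\Xi$ therefore has the same Zariski closure.

The lift of the chosen point is a regular point of the complex variety $G=0$. It lies on a single irreducible component, of dimension $n+q-c$, in which the nearby real points are Zariski dense. The projection of this component to $\mathbb C^{2n}$ is generically an immersion, and its image is dense in the Zariski closure of $\Xi$.

A generic affine subspace of codimension $n+q-c$ therefore meets the Zariski closure of $A$ in $\deg A$ points. Each of them lifts to a nondegenerate solution of $G=0$ together with the affine equations. The affine equations have weighted degree $a$, so Lemma 5.1 gives
$$\deg A\le\prod_{k=0}^m\Bigl(\frac{da+k}{a+k}\Bigr)^{n-q}\ \prod_{k=1}^m\Bigl(\frac{a+k}{a}\Bigr)^{c_{m-k}}.$$
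The second bound follows from (3.1). □

## 4. CONSTRUCTION OF LARGE CORES

Example 2.6 combines two classical devices: symmetric functions, as in Strassen's degree bound [14], and sums of one-variable polynomials, as in [3]. To gain the logarithm, we use the velocities as the nodes of a linear network whose coefficients depend on the positions. Several signals, one for each power of $t$, cross the same nodes. A small parameter separates them, in the manner of Viro's method (see [15]).

### 4.1. The network

Fix an integer $s\ge1$ and put
$$K=2^s-1,\qquad D_j=s\,2^{\lfloor\log_2j\rfloor}\quad(1\le j\le K),\qquad T=D_K .$$
Then
$$D_j\mid D_{j+1},\qquad D_j\ge\frac{sj}2,\qquad\sum_{j=1}^K\frac1{D_j}=1.\tag{4.1}$$
The last two relations are the source of the logarithm. Fix also an integer $B\ge sKT$, and put $P=BT$.

The *nodes* are the pairs $(l,i)$ with $1\le l\le T$ and $1\le i\le B+KT$. We call $l$ the level. There are at most $(1+1/s)P$ nodes. Pairs of level $0$ will serve as starting points and carry the value $0$.

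The *outputs* are the $P/s$ nodes $o=(l,i)$ with $s\mid l$ and $i\le B$. For such an output, the indices $j$ with $D_j\mid l$ form an interval $1\le j\le k(o)$.

To each pair $(o,j)$ with $j\le k(o)$ we attach a real parameter $\xi_{o,j}$ and the path
$$(l-D_j,\ i+jD_j)\to\dots\to(l-1,\ i+j)\to(l,i)=o .$$
We say that its edges have *slope* $j$, and we number them $\tau=1,\dots,D_j$ from the start. The number of parameters is $\sum_jBT/D_j=P$.

At most one edge of slope $j$ enters a given node. Indeed, its path must end at the first level divisible by $D_j$ at or above that node, and this determines the path.

For $\varepsilon>0$ and $\theta\in\mathbb R^K$, define the values $u_\nu(\xi,\theta)$ of the nodes, level by level, by
$$u_\nu=\sum_{\mu\to\nu}\varepsilon^{j^2}(\xi_{o,j}-\tau)\bigl(u_\mu+\mathbf 1_{\tau=1}\,\varepsilon^{\gamma_j(\mu)}\theta_j\bigr),\qquad\gamma_j(l,i)=-2ji-j^2l.\tag{4.2}$$
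In each term, $(o,j)$ is the path containing the edge and $\tau$ is the number of the edge. The values are linear in $\theta$, and we write
$$u_\nu=\sum_{j=1}^Ka_{\nu,j}(\xi)\,\theta_j .$$

**Lemma 4.1.** *For small $\varepsilon>0$, the $P$ equations $a_{o,j}(\xi)=0$, $j\le k(o)$, have at least*
$$Z:=\prod_o\prod_{j\le k(o)}D_j\ \ge\ (s/2)^P\prod_ok(o)!$$
*nondegenerate real solutions.*

*Proof.* Put $\tilde a_{\nu,j}=\varepsilon^{-\gamma_j(\nu)}a_{\nu,j}$. Along an edge $\mu\to\nu$ of slope $j'$ we have
$$j'^2+\gamma_j(\mu)-\gamma_j(\nu)=(j-j')^2 .$$
Hence (4.2) becomes
$$\tilde a_{\nu,j}=\sum_{\mu\to\nu}\varepsilon^{(j-j')^2}(\xi_{o,j'}-\tau)\bigl(\tilde a_{\mu,j}+\mathbf 1_{\tau=1,\ j'=j}\bigr).$$
The $\tilde a_{\nu,j}$ are thus polynomials in $(\xi,\varepsilon)$. At $\varepsilon=0$ only edges of slope $j$ contribute. If $\mu$ is the start of the path $(o,j)$, we obtain at $\varepsilon=0$
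$$\tilde a_{o,j}=(1+\tilde a_{\mu,j})\prod_{\tau=1}^{D_j}(\xi_{o,j}-\tau).$$

The level of $\mu$ is divisible by $D_j$. So either $\mu$ is an output with $j\le k(\mu)$, or no edge of slope $j$ enters $\mu$. In the second case $\tilde a_{\mu,j}=0$ at $\varepsilon=0$.

Consequently every choice $\xi_{o,j}\in\{1,\dots,D_j\}$ is a solution at $\varepsilon=0$, and the Jacobian matrix there is diagonal and invertible. These $Z$ solutions persist by the implicit function theorem. The estimate for $Z$ follows from (4.1). □

We fix such an $\varepsilon$.

### 4.2. Power sums

For $\rho>0$ put
$$U_o(\xi,\theta)=1+\rho^{-2k(o)-1}u_o(\xi,\theta).$$
Substituting $\theta_j=(\rho^2t)^j$ gives a polynomial in $t$,
$$U_o[t]=1+\sum_{j=1}^Kb_{o,j}t^j,\qquad b_{o,j}=\rho^{2j-2k(o)-1}a_{o,j}(\xi).$$
Define $S_i(\xi)$ by the expansion
$$-\sum_o\frac{U_o'[t]}{U_o[t]}=\sum_{i\ge1}S_i(\xi)\,t^{i-1}.$$
Thus $S_i$ is the sum of the $i$-th powers of the inverse roots of all the $U_o[t]$. It is a polynomial in the $b_{o,j}$.

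A *well* at level $\sigma$ of a continuous function $\Psi$ is a relatively compact open subset of its domain such that $\Psi>\sigma$ on the boundary and $\Psi<\sigma$ at some point inside. Disjoint wells contain distinct components of $\{\Psi<\sigma\}$. A finite family of wells persists under perturbations that are uniformly small on their closures.

**Lemma 4.2.** *(a) Let $m\ge4K$, and let $\varphi_i$ be given by (2.1). For suitable $\sigma,\rho>0$, the function $P\varphi_0+\sum_{i=1}^m\varphi_iS_i(\xi)$ has at least $(sm/8)^P$ disjoint wells at level $\sigma$.*

*(b) For small $\rho>0$, the equations*
$$S_i(\xi)=1^i+2^i+\dots+P^i,\qquad1\le i\le P,\tag{4.3}$$
*have at least $(s/2)^PP!$ nondegenerate real solutions.*

*Proof.* Choose disjoint bounded neighborhoods of the $Z$ solutions of Lemma 4.1 on which the $a_{o,j}$, $j\le k(o)$, are coordinates. Then $b=(b_{o,j})_{j\le k(o)}$ is also a system of coordinates. Its range contains any given compact subset of $\mathbb R^P$ when $\rho$ is small, because its exponents of $\rho$ are negative.

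For $j>k(o)$ the exponent is positive. So these $b_{o,j}$, viewed as functions of $b$, tend to $0$ in $C^1$ on compact sets as $\rho\to0$. In each of the $Z$ charts, $S_i$ therefore converges in the same sense to
$$\sum_o\sum_{l=1}^{k(o)}\lambda_{o,l}^i,\qquad\text{where}\quad1+\sum_{j\le k(o)}b_{o,j}t^j=\prod_{l=1}^{k(o)}(1-\lambda_{o,l}t).$$
Near a point where the $\lambda_{o,l}$ of each output are real and distinct, they are real local coordinates.

(a) The limit function is $\sum_{o,l}\Phi(\lambda_{o,l})$. Choose for each output a subset of $\{1,\dots,\lfloor m/2\rfloor\}$ with $k(o)$ elements. Every such choice gives a strict local minimum with value $0$. Small disjoint balls about these minima are wells at a common level $\sigma>0$, and they persist for small $\rho$. The total number of wells is at least
$$Z\prod_o\binom{\lfloor m/2\rfloor}{k(o)}\ge(s/2)^P\bigl(\lfloor m/2\rfloor-K+1\bigr)^P\ge(sm/8)^P.$$

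(b) Distribute the numbers $1,\dots,P$ among the outputs, giving $k(o)$ of them to $o$. This yields $P!/\prod_ok(o)!$ solutions of the limit equations. They are nondegenerate by Vandermonde's determinant, so they persist in each of the $Z$ charts. The estimate for $Z$ gives the result. □

### 4.3. The implicit equation

**Proposition 4.3.** *(a) For $m\ge4K$ there is a well-posed quadratic equation with $q=0$, of index $m+1$ and with at most $(1+4/s)P+m+2$ unknowns, whose set of consistent points has at least $(sm/8)^P$ components.*

*(b) There is a well-posed quadratic equation with $q=0$ and of index $P+1$ whose set of consistent points has codimension $(1+2/s)P$, dimension at most $(1+2/s)P$, and degree at least $(s/2)^PP!$.*

*Proof.* Introduce an unknown $x_\nu$ for each node, and let $w=((x_\nu),\theta)\in\mathbb R^r$. Since $K\le P/s$, we have $r\le(1+2/s)P$. Identify the parameters $\xi$ with any $P$ of the $x_\nu$, and write $w=(\xi,w')$.

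The other unknowns are $y_o,\bar y_o$ for each output, then $z_1,\dots,z_m$, and $v,\bar v$. Take $\rho$ and $\sigma$ from Lemma 4.2, and let $\eta,R>0$. With the conventions $\theta_0=1$ and $\dot x_\mu=0$ on level $0$, the equations are
$$\dot x_\nu=\sum_{\mu\to\nu}\varepsilon^{j^2}(\xi_{o,j}-\tau)\bigl(\dot x_\mu+\eta\,\mathbf 1_{\tau=1}\,\varepsilon^{\gamma_j(\mu)}\theta_j\bigr),\qquad\dot\theta_j=\rho^2j\,\theta_{j-1},\tag{4.4}$$
$$y_o=1+\rho^{-2k(o)-1}\eta^{-1}\dot x_o,\qquad y_o\bar y_o=1,\tag{4.5}$$
$$z_1=-\sum_o\bar y_o\dot y_o,\qquad\dot z_i=iz_{i+1}\quad(i<m),\tag{4.6}$$
$$v^2=\sigma-P\varphi_0-\sum_{i=1}^m\varphi_iz_i-R|w'|^2,\qquad v\bar v=1.\tag{4.7}$$
For (b) we take $m=P$ and omit $v$, $\bar v$ and (4.7). In both cases the system is square and quadratic, and it has the announced size.

*The chain of reduction.* Equations (4.4) are unipotent triangular in $\dot w$. They are equivalent to $\dot w=f_\eta(w)$, where the $x_\nu$-component of $f_\eta$ is $\eta\,u_\nu(\xi,\theta)$. Modulo (4.4), the first equation of (4.5) reads $y_o=U_o(w)$.

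Let $X$ be the open set of $w$ where no $U_o$ vanishes. Regarding $f_\eta$ as a derivation, define on $X$
$$S_1^\eta=-\sum_o\frac{f_\eta U_o}{U_o},\qquad S_{i+1}^\eta=\frac1i\,f_\eta S_i^\eta .$$

Modulo (4.4), equations (4.5) and (4.7) contain no velocities. Their Jacobian matrix in $(y,\bar y,v,\bar v)$ is triangular, with nonzero diagonal on their zero set. They define a manifold $W_0$ on which $(w,z)$ are local coordinates.

Equations (4.4) and (4.6) are affine in the velocities. Their linear parts are independent because $\bar y_o\ne0$. Hence $0$ is a regular value, and $M_0$ is an affine bundle over $W_0$.

On $TW_0$, and modulo (4.4), the first equation of (4.6) becomes $z_1=S_1^\eta(w)$. By induction, for $1\le k\le m$, the manifold $M_k$ is defined in $TW_0$ by the independent equations
$$\dot w=f_\eta(w),\qquad\dot z_i=iz_{i+1}\quad(i<m),\qquad z_i=S_i^\eta(w)\quad(i\le k).$$
Indeed, this manifold is an affine line bundle, with fibre coordinate $\dot z_m$, over
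$$W_k=\{z_i=S_i^\eta(w),\ i\le k\}\subset W_0 .$$
Tangency to $W_k$ adds the single equation $\dot z_k=kS_{k+1}^\eta(w)$. For $k<m$ this is $z_{k+1}=S^\eta_{k+1}(w)$. For $k=m$ it fixes $\dot z_m$, so $M_{m+1}$ is the graph of a vector field on $W_m$ and equals its own reduction.

At each step, the equations of $M_k$ and of $TW_k$ together generate the ideal of $M_{k+1}$, and
$$\dim M_{k+1}=r+m-k=\dim W_k\qquad(0\le k\le m).$$
Thus conditions (a) and (b) of Definition 2.1 hold. The set of consistent points is $W_m$. The counts below show that it is non-empty, so the equation is well-posed of index $m+1$.

*The counts.* The set $X$ does not depend on $\eta$ and contains $\{\theta=0\}$. The functions $S_i^\eta$ depend polynomially on $\eta$. Along an integral curve of $f_0$ starting at $\theta=0$, the $x_\nu$ are constant and $\theta_j=(\rho^2t)^j$. Hence
$$S_i^0(\xi,0)=S_i(\xi).$$

In case (a), $W_m$ projects onto $\{w\in X:\Psi_\eta(w)<\sigma\}$, where
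$$\Psi_\eta=P\varphi_0+\sum_{i=1}^m\varphi_iS_i^\eta+R|w'|^2.$$
Take the products of the wells $O$ of Lemma 4.2(a) with a ball $\Delta$ about $w'=0$. Choose $\Delta$ so small that their closures lie in $X$, and that $P\varphi_0+\sum\varphi_iS_i^0>\sigma$ on $\partial O\times\bar\Delta$. Next choose $R$ so large that $\Psi_0>\sigma$ on $\bar O\times\partial\Delta$. The products are now wells of $\Psi_0$, and hence of $\Psi_\eta$ for small $\eta>0$. This proves (a).

In case (b), $W_m$ is the graph of a rational map on $X$. It has dimension $r$ and codimension $2P/s+P$. Its Zariski closure is the corresponding complex graph, which is closed because of the equations $y_o\bar y_o=1$. Intersect this graph with the $r$ affine hyperplanes
$$w'=0,\qquad z_i=1^i+\dots+P^i\quad(i\le P).$$
For small $\eta>0$, the solutions of (4.3) given by Lemma 4.2(b) persist as transversal intersection points. Their number is a lower bound for the degree. □

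## 5. APPENDIX

### 5.1. Proof of main results

*Proof of Theorem 2.3.* Definition 2.1 is preserved by products, and the index of a product is the largest index of its factors. In particular we may adjoin free unknowns, unknowns subject to $\dot x_i=0$, and unknowns subject to $x_i=0$. These trivial equations prove the theorem for bounded $\alpha$, provided $\kappa$ is small enough. We may therefore assume that $\alpha$ is large.

Take $s=\lfloor\frac16\log_2\alpha\rfloor$. Then
$$sKT^2\le s^32^{3s}\le2^{5s}\le\alpha^{5/6}.$$
So the condition $B\ge sKT$ holds whenever $P\ge\alpha^{5/6}$. Note also that $(s\alpha)^{1/s}$ is bounded. All implied constants below are absolute.

(a) Put $m=\alpha-1$, which is at least $4K$. Let $B$ be the largest integer with
$$(1+4/s)BT\le n-q-\alpha-1 .$$
Since $T\le\alpha$ and $q+\alpha\le n/\log\alpha$, we have $P\ge(1-O(1/s))n$. In particular $P\ge\alpha^{5/6}$.

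The equation of Proposition 4.3(a) has index $\alpha$ and at most $n-q$ unknowns. Complete it to $n-q$ unknowns with equations $\dot x_i=0$, and adjoin $q$ free unknowns. The set of consistent points then has at least
$$(sm/8)^{(1-O(1/s))n}\ge(\kappa\,\alpha\log\alpha)^n$$
components.

(b) Put $\ell=\lceil c/(\alpha-1)\rceil$, so that $(\alpha-1)/2\le c/\ell\le\alpha-1$. Let $B$ be the largest integer with $(1+2/s)BT\le c/\ell$. Then
$$\alpha/3\le P\le\alpha-1,\qquad\ell P\ge(1-O(1/s))c .$$

Take the product of $\ell$ copies of the equation of Proposition 4.3(b). Its index is at most $\alpha$, and its set of consistent points has dimension and codimension at most $c$. Raise the codimension to $c$ by adjoining unknowns subject to $x_i=0$. There are now at most $2c\le n-q$ unknowns, and we complete the equation as in (a). Degrees multiply under products, so the degree is at least
$$\bigl((s/2)^PP!\bigr)^\ell\ge\Bigl(\frac{sP}{2e}\Bigr)^{\ell P}\ge(\kappa\,\alpha\log\alpha)^c.\qquad\square$$

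*Proof of Theorem 2.4.* Every component of the core is a component of $M_\alpha$. Apply Proposition 3.2 with $m=\alpha$, and sum over the types.

There are at most $2^{n-q}$ types, and $2e^2<15$. This gives the bound on the number of components.

There are at most $2^c$ types with a given $c$, and $2(1+d\alpha H_\alpha)\le3d\alpha H_\alpha$. This gives the bound on $\deg C_c$. Finally, a linear projection does not increase the degree [8, Lemma 2]. □

*Proof of Corollary 2.5.* For large $n$, Theorem 2.3(a) applies with $\alpha=\lfloor n/(2\log n)\rfloor$. It gives an equation $F$ whose set of consistent points has at least $(\kappa n/3)^n$ components. Every index is at most $n$, so Theorem 2.4 gives the upper bound $(C_{d,q}\,n\log n)^n$. This proves (a).

For (b), the core of $F'$ must have at least $(\kappa n/3)^n$ components. Since $2(\beta+1)H_\beta\le4\beta^2$, Theorem 2.4 shows that it has at most $(15d\beta^2)^{2n'}$ components. Taking logarithms gives the result. □

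### 5.2. The weighted Bézout inequality

The following form of Bézout's inequality is classical. A solution of a square system is called nondegenerate if the Jacobian matrix is invertible there.

**Lemma 5.1.** *Give the variables $Y_1,\dots,Y_N$ positive rational weights $\omega_i$. Let $G_1,\dots,G_N$ be polynomials of weighted degrees at most $\delta_1,\dots,\delta_N$, where the $\delta_l$ are positive. Then $G=0$ has at most $\prod_l\delta_l/\prod_i\omega_i$ nondegenerate solutions in $\mathbb C^N$.*

*Proof.* Multiplying all weights and degrees by a common factor, we may assume that the weights are integers. A translation does not increase weighted degrees. So we may also assume that none of the finitely many nondegenerate solutions has a zero coordinate.

Substitute $Y_i=\tilde Y_i^{\omega_i}$. The new equations have ordinary degrees at most $\delta_l$, and each nondegenerate solution gives $\prod_i\omega_i$ nondegenerate solutions of them. The ordinary Bézout inequality concludes the proof. □
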